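# Omitted Interactions in Additive Models: Which Designs Protect a Component?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $Y=f_j(X_j)+f_{-j}(X_{-j})+\varepsilon$, but a fully additive model is fitted. We call the component $j$ *protected* if the population fit returns $f_j$ whatever interactions $f_{-j}$ contains. We determine all continuous positive design densities on a cube that protect every component. Among analytic densities, these are only the products of univariate and bivariate densities. Under a nondegeneracy condition, we determine exactly which sets of components can be protected for a given conditional independence graph, and we bound the number and order of the interactions that a dictionary must contain. We also give lower bounds for the sup-norm bias with constants free of the dimension. The main tool is a rigidity theorem for centred kernels.

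## 1 Introduction

A regression in which one coordinate of $X=(X_1,\dots,X_p)$ acts separately from the others has the form
$$Y=f_j(X_j)+f_{-j}(X_{-j})+\varepsilon,\qquad E[\varepsilon\mid X]=0,\quad E f_j(X_j)=0. \tag{1.1}$$
Because $f_{-j}$ has $p-1$ arguments, it is usually fitted by a sum of univariate functions. If this is a misspecification, spline and backfitting estimators converge to the best additive approximation of the regression function (Stone, 1985; Mammen, Linton and Nielsen, 1999). Its $j$th component $f_j^*$ need not equal $f_j$.

Bach, Klaassen, Kueck and Spindler (2020) construct uniform confidence bands for $f_1$ in (1.1) when $p$ is large. Their theory requires a dictionary that approximates $f_{-1}$ well. In Scenario II of their simulations they violate this requirement on purpose: the nuisance covariates interact, but the dictionary is additive. The nominal 95% band still covers $f_1$ in 90.8% to 93.8% of the repetitions. We ask which designs make omitted interactions harmless, and whether they can be harmless for several components of the same fit.

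For linear fits the answer is favourable. Bühlmann and van de Geer (2015, Proposition 3) show that under any nondegenerate Gaussian design, a covariate absent from the regression function has coefficient zero in its best linear approximation. All coefficients are thus protected at once, whatever the correlations.

Xu, Chen and Lafferty (2016) show that additive approximations of convex functions retain every relevant variable, under a boundary condition on the density. They report finding no natural condition for the converse, that irrelevant variables receive zero components (Remark 3.2 of the arXiv version). Their selection theorem assumes instead that relevant and irrelevant covariates are independent. Requiring the converse for all regression functions is the same as requiring that all components be protected.

For a single regressor, partialling out gives a known criterion: its conditional mean must lie in the span of the controls. This condition appears in the efficiency comparison of Yu, Mammen and Park (2011) and in the analysis of multiple treatments by Goldsmith-Pinkham, Hull and Kolesár (2024). For a whole component it asks for an additive conditional density, as in the mixture transition model of Raftery (1985). One such conditional is easy to construct. Several must be compatible with one joint law, a type of problem surveyed by Arnold, Castillo and Sarabia (2001). To our knowledge, this instance has not been solved.

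We show that additive models have no counterpart of the Gaussian design. Unless dependence switches off on parts of the design space, two conditionally dependent covariates can both be protected only if they are jointly independent of all the others. In particular, at most one component is protected when the conditional independence graph is complete. This is a consequence of continuity: it fails for densities that are merely bounded above and below.

### 1.1 Organization of the Paper

Section 2 gives an example and the definitions. The results are stated in Section 3 and proved in Section 4. Appendix A contains the theorem on centred kernels.

### 1.2 Notation

The density of $X$ is $q$, its marginals are $q_S$, and $\kappa_j(x)=q(x_j\mid x_{-j})$. We write $\kappa_j(s,\cdot)$ when $x_j=s$ is held fixed. The inner product and norm of $L^2(q)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $L^2_S$ is the subspace of functions of $x_S$.

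Given points $x,x'$, the difference $\Delta_kF$ is the change in $F(x)$ when $x_k$ is replaced by $x_k'$. An identity involving differences is meant for all $x,x'$.

In the conditional independence graph $G$, we have $j\sim k$ if $\Delta_j\Delta_k\log q\not\equiv0$. Equivalently, $\kappa_j$ depends on $x_k$. The neighbours of $j$ form the set $N(j)$, and $d_j=|N(j)|$.

## 2 Setting

### 2.1 Motivation and Illustration

Let $Z$ be a standard Gaussian Markov chain with correlations $\rho^{|k-l|}$, and let each $X_k$ be an increasing transformation of $Z_k$. Since $E[g(X_1)\mid X_{-1}]$ is a function of $X_2$, adjusting additively is the same as adjusting fully. The first component is therefore protected.

Now take $1<j<p$ and the omitted interaction $h=Z_{j-1}Z_{j+1}$. By the orthogonality of Hermite polynomials of different degrees, the additive projection of $h-Eh$ is $\sum_k\beta_k(Z_k^2-1)$. With $\Gamma_{kl}=\rho^{2|k-l|}$, the normal equations are
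$$(\Gamma\beta)_k=\Gamma_{kj}-(1-\rho^2)1\{k=j\}.$$
Since $(\Gamma^{-1})_{jj}=(1+\rho^4)/(1-\rho^4)$, we get
$$f_j^*-f_j=\frac{\rho^2(1-\rho^2)}{1+\rho^2}\,(Z_j^2-1).$$
For $\rho=0.5$ the bias is $0.15\,(Z_j^2-1)$.

Bach et al. specify uniform marginals with correlations $\rho^{|k-l|}$, and Scenario II concerns $f_1$ only. If such a design is a Markov chain, its first component is automatically protected. Theorem 3 shows that no chain satisfying our assumptions protects an interior component.

### 2.2 Formal Setting

From now on $p\ge3$, $X$ takes values in $[0,1]^p$, and the following holds.

**Assumption A.1.** The density $q$ is continuous and strictly positive on $[0,1]^p$.

A *dictionary space* for $j$ is a closed subspace $\mathcal H\subseteq L^2_{-j}$ containing the constants. We use
$$\mathcal A^r_{-j}=\sum_{S\not\ni j,\ |S|\le r}L^2_S,\qquad \mathcal H^{kl}_{-j}=L^2_{-jk}+L^2_{-jl}.$$
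The first allows interactions up to order $r$. The second allows every term that does not involve both $x_k$ and $x_l$.

The norm $\|\cdot\|$ is equivalent to the Lebesgue norm. The orthogonal ANOVA decomposition for Lebesgue measure therefore shows that these spaces and $L^2_j+\mathcal H$ are closed. It also shows that the projection of $h\in L^2_{-j}$ onto $L^2_j+\mathcal H$ is uniquely of the form
$$b_h+h^*,\qquad b_h\in L^2_j,\quad Eb_h=0,\quad h^*\in\mathcal H,$$
and that $h\mapsto b_h$ is continuous. In (1.1) the fitted component is $f_j^*=f_j+b_h$, with $h=f_{-j}$.

We use three terms.

- The space $\mathcal H$ is *sufficient* for $j$ if $b_h=0$ for all $h\in L^2_{-j}$.
- The component $j$ is *protected* if $\mathcal A^1_{-j}$ is sufficient.
- The pair $\{k,l\}$ is *needed* for $j$ if $\mathcal H^{kl}_{-j}$ is not sufficient.

The partialling-out criterion takes the following form.

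**Lemma 1.** Let $\Pi$ be the projection onto $\mathcal H$, and let $e_s=\kappa_j(s,\cdot)-\Pi\kappa_j(s,\cdot)$. Then $b_h$ has a continuous version, and
$$q_j(s)\,b_h(s)=\langle e_s,h\rangle+\langle\kappa_j(s,\cdot),\Pi b_h\rangle. \tag{2.1}$$
The space $\mathcal H$ is sufficient if and only if $\kappa_j(s,\cdot)\in\mathcal H$ for all $s$. In particular:

(i) $\mathcal A^r_{-j}$ is sufficient if and only if all differences of $\kappa_j$ in $r+1$ distinct coordinates other than $j$ vanish.

(ii) $\{k,l\}$ is needed for $j$ if and only if $\Delta_k\Delta_l\kappa_j\not\equiv0$.

Thus $L^2_{N(j)}$ is always sufficient, and $j$ is protected exactly when no pair is needed for it.

## 3 Main Results

The first result requires only continuity.

**Theorem 1.** Under Assumption A.1, all components are protected if and only if
$$q(x)=\prod_jq_j(x_j)\prod_{j<k}\{1+u_{jk}(x_j,x_k)\}, \tag{3.1}$$
where the functions $u_{jk}(x_j,x_k)=u_{kj}(x_k,x_j)>-1$ are continuous and, for distinct $j,k,l$,
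$$\int u_{jk}(x_j,x_k)\,q_k(x_k)\,dx_k=0,\qquad u_{jk}(x_j,x_k)\,u_{jl}(x_j,x_l)\equiv0. \tag{3.2}$$

By (3.2), each value of $X_j$ is tied to at most one other covariate. At every point $x$, the nontrivial pair factors in (3.1) form a matching.

The matching may change with $x$. For any graph, take $q_j=1$ and put $u_{jk}=\psi_{jk}(x_j)\psi_{kj}(x_k)$ on its edges. Here, for each $j$, the $\psi_{jk}$ are small nonzero smooth functions with integral zero and disjoint supports. This design protects all components, but only because each dependence switches off on part of the cube. The next assumption excludes this.

**Assumption A.2.** The density $q$ is $C^1$ on $[0,1]^p$. If $j\sim k$, there is no open box on which $q$ is a function of $x_{-j}$ times a function of $x_{-k}$.

The assumption holds for every analytic density. It also holds for every $C^2$ density with $\partial_j\partial_k\log q\ne0$ almost everywhere whenever $j\sim k$.

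Call $T\subseteq N(j)$ *separated at* $j$ if $\Delta_j\Delta_k\Delta_l\log q\equiv0$ for all distinct $k,l\in T$. Pairwise nonadjacent neighbours are separated. The whole of $N(j)$ is separated if $G$ has no triangles, or if $\log q$ is a sum of bivariate functions.

**Theorem 2.** Let Assumptions A.1 and A.2 hold.

(i) If $T$ is separated at $j$, every pair in $T$ is needed for $j$. Moreover, $\mathcal A^r_{-j}$ can be sufficient only if $r\ge|T|/2$.

(ii) If $j\sim k$ and a third vertex $l$ is adjacent to at least one of them, then $\{k,l\}$ is needed for $j$ or $\{j,l\}$ is needed for $k$.

For additive dictionaries there are no further obstructions.

**Theorem 3.** Under Assumptions A.1 and A.2, the set $\mathcal I$ of protected components has the following properties.

(a) It contains every vertex of degree at most one.

(b) The neighbours of each vertex in $\mathcal I$ are pairwise adjacent.

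(c) Any two adjacent vertices in $\mathcal I$ form a connected component of $G$.

Conversely, for every graph $G$ and every set $\mathcal I$ satisfying (a)–(c), some positive analytic density has graph $G$ and protected set exactly $\mathcal I$.

In particular, under these assumptions all components are protected if and only if $X$ splits into independent blocks of size at most two.

**Comment 3.1 (Size of the dictionary).** By Theorem 2(i), a pair of neighbours that is not needed for $j$ forms a triangle with $j$. By (ii), each triangle accounts for at most one such exemption. Hence at least two thirds of the $\sum_j\binom{d_j}{2}$ pairs of neighbours are needed. Theorem 3 shows that disjoint triangles attain this fraction. If $\log q$ is a sum of bivariate functions, the smallest sufficient interaction order lies between $d_j/2$ and $d_j$. We do not determine it exactly.

**Comment 3.2 (Continuity is essential).** Put $\sigma_j=\operatorname{sign}(x_j-1/2)$. For $0<a<1$, the Ising density $\prod_{j<p}(1+a\sigma_j\sigma_{j+1})$ has
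$$\kappa_j=1+\frac{a}{1+a^2}\,\sigma_j(\sigma_{j-1}+\sigma_{j+1}),\qquad 1<j<p.$$
This is the linearity exploited by Glauber (1963). If the signs come from a Pólya urn with one ball of each colour, and $X$ is uniform given the signs, then $\kappa_j=1+\sigma_j\sum_{k\ne j}\sigma_k/(p+1)$.

The "if" part of Lemma 1 does not use continuity, so both designs protect all components. Both densities are bounded above and below, and neither satisfies (3.1)–(3.2). The first violates (b) and the second violates (c).

We now turn to the size of the bias. For the additive dictionary, let
$$B_j=\sup\{\|b_h\|_\infty:\ h\in L^2_{-j},\ \|h\|\le1\}.$$

**Assumption A.3.** There are constants $m,M,L>0$ such that, for every $j$, $m\le\kappa_j\le M$ and $\kappa_j$ is $L$-Lipschitz in $x_j$.

If $\log q$ is $K$-Lipschitz in each coordinate, this holds for every $p$ with $m=e^{-K}$, $M=e^K$ and $L=Ke^K$.

We use two measures of overlapping dependence. The first is
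$$D_{j;kl}^2=E\sup_{x_j}\,(\Delta_k\kappa_j\cdot\Delta_l\kappa_j)^2,$$
where $x_{-j}=X_{-j}$, and $x'_k,x'_l$ are uniform on $[0,1]$, independent of each other and of $X$.

For the second, fix $j\ne k$ and write $s=x_j$, $t=x_k$ and $v=x_{-jk}$. Let $a_v(s)$ and $\tilde a_v(t)$ be the conditional densities of $X_j$ and $X_k$ given $X_{-jk}=v$. Define
$$u_v(s,t)=\frac{q(s,t\mid v)}{a_v(s)\tilde a_v(t)}-1,\qquad R=\frac{a_v}{a_{v'}},\qquad\tilde R=\frac{\tilde a_v}{\tilde a_{v'}},$$
$$w_{v,v'}(s,t)=\{R(s)-\tilde R(t)\}\,u_v(s,t). \tag{3.3}$$
The factor $u_v$ measures the conditional dependence between $X_j$ and $X_k$. The other factor compares their responses to the remaining covariates. With independent copies $V,V'$ of $X_{-jk}$, put
$$D_{jk}^2=E\iint w_{V,V'}(s,t)^2\,ds\,dt.$$

**Theorem 4.** Under Assumptions A.1 and A.3, there is $c>0$ depending only on $m,M,L$ such that:

(i) $B_j\ge c\,D_{j;kl}^{3/2}$ whenever $\{k,l\}$ is separated at $j$.

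(ii) $B_j+B_k\ge c\,D_{jk}^3$ for all $j\ne k$.

If Assumption A.2 also holds, the bound in (i) is positive. The bound in (ii) is then positive whenever $j\sim k$ and at least one of $X_j,X_k$ is not independent of $X_{-jk}$.

We do not claim that the exponents are optimal.

**Comment 3.3 (Confidence bands).** For a protected component, a band covers $f_j$ exactly when it covers $f_j^*$. For an unprotected component, some monomial $f_{-j}$ gives $f_j^*\neq f_j$, because polynomials are dense in $L^2_{-j}$. Any band on $[0,1]$ whose edges converge uniformly in probability to $f_j^*$ then has coverage tending to zero. Our theorems concern this population target. They do not analyse the sampling behaviour of the lasso steps of Bach et al. under misspecification.

## 4 Proofs

**Proof of Lemma 1.** The normal equations are $h^*=\Pi(h-b_h)$ and $E[h-b_h-h^*\mid X_j]=0$. Hence
$$b_h=E[h-\Pi h+\Pi b_h\mid X_j].$$
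For $g\in L^2_{-j}$ we have $q_j(s)E[g\mid X_j=s]=\langle\kappa_j(s,\cdot),g\rangle$, which is continuous in $s$. This gives (2.1).

If all $b_h$ vanish, (2.1) gives $e_s=0$ for all $s$. If all $e_s$ vanish, $h-\Pi h$ is orthogonal to both $L^2_j$ and $\mathcal H$, so $b_h=0$.

A function in $\mathcal A^r_{-j}$ or $\mathcal H^{kl}_{-j}$ has the stated differences equal to zero for almost all $(x,x')$. If it is continuous, they vanish everywhere. For the converse, fix $x$ and expand $F(x')=\sum_S(\prod_{k\in S}\Delta_k)F$. The term indexed by $S$ depends on $x'$ only through $x'_S$. ∎

The next two lemmas use only Assumption A.1.

**Lemma 2.** Suppose that $\Delta_j\Delta_k\Delta_l\log q\equiv0$. For fixed $x_{-j},x'_k,x'_l$,
$$\sup_{x_j}|\Delta_k\kappa_j\cdot\Delta_l\kappa_j|\le\frac{2(\max\kappa_j)^2}{\min\kappa_j}\,\sup_{x_j}|\Delta_k\Delta_l\kappa_j|.$$

*Proof.* Let $\pi_{00},\pi_{10},\pi_{01},\pi_{11}$ be the four conditional densities of $X_j$, with indices recording whether $x_k$ and $x_l$ have been replaced. Put $\delta=\pi_{11}-\pi_{10}-\pi_{01}+\pi_{00}$. By hypothesis, $\pi_{10}\pi_{01}=\gamma\,\pi_{00}\pi_{11}$ for a number $\gamma$ not depending on $x_j$. Therefore
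$$(\pi_{10}-\pi_{00})(\pi_{01}-\pi_{00})=\pi_{00}\{\delta+(\gamma-1)\pi_{11}\}.$$
The continuous probability densities $\pi_{10}$ and $\pi_{00}$ agree at some point $s_0$. Thus $\gamma-1=-\delta(s_0)/\pi_{11}(s_0)$. Substituting this proves the bound. ∎

**Lemma 3.** Fix $j\neq k$ and $v,v'$, and put
$$d(s,t)=\kappa_j(s,t,v)-\kappa_j(s,t,v'),\qquad\tilde d(s,t)=\kappa_k(s,t,v)-\kappa_k(s,t,v').$$
Then
$$w_{v,v'}=\frac{d}{a_{v'}}-\frac{\tilde d}{\tilde a_{v'}}-R+\tilde R. \tag{4.1}$$
If $d$ depends only on $s$ and $\tilde d$ only on $t$, then $w_{v,v'}=0$ and $a_vu_v=a_{v'}u_{v'}$.

*Proof.* Since $\kappa_j=a_v(1+u_v)$ and $\kappa_k=\tilde a_v(1+u_v)$,
$$\frac d{a_{v'}}=R(1+u_v)-1-u_{v'},\qquad\frac{\tilde d}{\tilde a_{v'}}=\tilde R(1+u_v)-1-u_{v'}. \tag{4.2}$$
Subtraction gives (4.1).

Under the additional hypothesis, $w_{v,v'}$ is a function of $s$ plus a function of $t$. The kernel $u_v$ integrates to zero against $a_v(s)\,ds$ and against $\tilde a_v(t)\,dt$. Theorem 5(i) in Appendix A therefore gives $w_{v,v'}=0$.

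By (4.2), $Ru_v-u_{v'}$ depends only on $s$. It equals $\tilde Ru_v-u_{v'}$, whose integral against $\tilde a_{v'}(t)\,dt$ is zero. Hence $Ru_v=u_{v'}$. ∎

**Proof of Theorem 1.** Suppose that (3.1) and (3.2) hold. The factors containing $x_j$ multiply to $q_j(1+\sum_{k\ne j}u_{jk})$. This integrates to one in $x_j$, so it equals $\kappa_j$. It is additive in $x_{-j}$, so $j$ is protected.

Conversely, suppose that all components are protected.

*Step 1: Conditional densities.* Each $\kappa_j$ is additive in $x_{-j}$, so the second part of Lemma 3 applies to all $j\ne k$ and all $v,v'$. Thus
$$\phi_{jk}:=a_vu_v=\kappa_j-q(x_j\mid x_{-jk})$$
depends only on $(x_j,x_k)$. Since $u_v$ is centred, we also have
$$E[\phi_{jk}(s,X_k)\mid X_{-jk}]=0\quad\text{for every fixed }s. \tag{4.3}$$

The function $\kappa_j-\sum_{k\ne j}\phi_{jk}$ depends on no $x_k$ with $k\neq j$. Fixing $x_j=s$ and averaging over $X_{-j}$ shows that it equals $q_j(s)$. For $S\not\ni j$ we have $q(s\mid x_S)=E[\kappa_j(s,X_{-j})\mid X_S=x_S]$. By (4.3), this gives
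$$q(x_j\mid x_S)=q_j(x_j)+\sum_{k\in S}\phi_{jk}(x_j,x_k).$$

Put $u_{jk}=q_{jk}/(q_jq_k)-1$, which satisfies the first condition in (3.2). The case $S=\{k\}$ shows that $\phi_{jk}=q_ju_{jk}$. Hence
$$q(x_j\mid x_S)=q_j\Big(1+\sum_{k\in S}u_{jk}\Big). \tag{4.4}$$

*Step 2: Triples.* By (4.4),
$$\frac{q_{jkl}}{q_jq_kq_l}=(1+u_{kl})(1+u_{jk}+u_{jl}).$$
The left side is symmetric in $j,k,l$. Comparing the three resulting expressions gives
$$u_{jk}u_{jl}=u_{jk}u_{kl}=u_{jl}u_{kl}=:\alpha.$$
On a box where $\alpha\ne0$, the functions $u_{jk},u_{jl},u_{kl}$ coincide. Each omits a different variable, so they are constant on that box.

Every nonzero level set of $\alpha$ is therefore both open and closed in $[0,1]^3$. It cannot be the whole cube, because $\int\alpha\,q_k\,dx_k=0$. Hence $\alpha\equiv0$, which completes (3.2). The chain rule and (4.4) with $S=\{1,\dots,j-1\}$ now give (3.1). ∎

**Proof of Theorem 2.**

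*Step 1: Nondegeneracy.* If $j\sim k$, each of the functions
$$\Delta_j\Delta_k\log q,\qquad\Delta_k\kappa_j,\qquad u_v(s,t) \tag{4.5}$$
is nonzero on a dense open subset of its domain. Otherwise one of them would vanish for all $x$ in a box, with $x'$ fixed. On that box, $\log q$ would be a sum of terms each omitting $x_j$ or $x_k$, contrary to Assumption A.2.

*Step 2: Pairs in (i).* If $\{k,l\}\subseteq T$ were not needed, Lemma 2 would give $\Delta_k\kappa_j\cdot\Delta_l\kappa_j\equiv0$. This contradicts Step 1.

*Step 3: The order in (i).* We use a change of basis in the manner of Smolensky (1987). By Step 1, choose $x,x'$ with
$$\lambda_l:=\exp(\Delta_j\Delta_l\log q)\ne1\quad\text{for all }l\in T.$$
For $\omega\in\{0,1\}^T$ and $S\subseteq T$, put $\chi_S(\omega)=\prod_{l\in S}\lambda_l^{\omega_l}$. Each $\lambda_l^{\pm\omega_l}$ is a nonconstant affine function of $\omega_l$. So the $\chi_S$ form a basis of the functions on $\{0,1\}^T$. For the same reason, both $\{\chi_S:|S|\le r\}$ and $\{1/\chi_S:|S|\le r\}$ span the polynomials of degree at most $r$.

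Let $F(\omega)$ be the value of $\kappa_j$ after replacing $x_l$ by $x'_l$ wherever $\omega_l=1$. Let $\tilde F(\omega)$ be its value when $x_j$ is also replaced by $x'_j$. Since $T$ is separated, $\log(\tilde F/F)$ is affine in $\omega$, and $\tilde F=\gamma\chi_TF$ for some $\gamma>0$.

If $\mathcal A^r_{-j}$ is sufficient, both $F$ and $\tilde F$ have degree at most $r$. Hence
$$0\ne\tilde F\in\operatorname{span}\{\chi_S:|S|\le r\}\cap\operatorname{span}\{\chi_S:|S|\ge|T|-r\}.$$
This forces $|T|\le2r$.

*Step 4: Part (ii).* Suppose that neither pair is needed. The second part of Lemma 3 then applies whenever $v,v'$ differ only in coordinate $l$. Thus $w_{v,v'}=0$ and $Ru_v=u_{v'}$.

Near a point $(s,t)$ with $u_v(s,t)\ne0$, we have $R(s)=\tilde R(t)$, so $\partial_sR=\partial_t\tilde R=0$ there. These derivatives are continuous in $(s,t,v,x'_l)$ because $q$ is $C^1$. By Step 1, they vanish everywhere.

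A constant ratio of probability densities equals one. Hence $a_v=a_{v'}$, $\tilde a_v=\tilde a_{v'}$ and $u_v=u_{v'}$. Neither $\kappa_j$ nor $\kappa_k$ then depends on $x_l$, contrary to the hypothesis. ∎

**Proof of Theorem 3.** Property (a) follows from Lemma 1. Properties (b) and (c) follow from Theorem 2(i) and (ii), respectively.

For the converse, let $\mathcal J$ consist of the vertices in $\mathcal I$ of degree at least two. By (c), no two of them are adjacent. With $z_k=2x_k-1$ and $0<\eta<1/p$, define
$$q(x)\ \propto\ \exp\Big(\sum_{\substack{k<l,\ k\sim l\\ k,l\notin\mathcal J}}z_kz_l\Big)\prod_{i\in\mathcal J}\Big(1+\eta z_i\sum_{k\in N(i)}z_k\Big).$$
This density is positive and analytic. By (b), no term of $\log q$ contains two nonadjacent variables. For an edge, the mixed $z$-derivative of $\log q$ at $z=0$ is $1$ or $\eta$. So the graph of $q$ is $G$.

For $i\in\mathcal J$ we have $\kappa_i=1+\eta z_i\sum_{k\in N(i)}z_k$. The other vertices of $\mathcal I$ have degree at most one. Thus all of $\mathcal I$ is protected.

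Let $j\notin\mathcal I$, so that $d_j\ge2$. If $j$ has a neighbour in $\mathcal J$, it is unprotected by the necessity of (c). Otherwise
$$\kappa_j=e^{z_jy}\,\frac{y}{\sinh y},\qquad y=\sum_{k\in N(j)}z_k.$$
Its mixed derivative in two neighbours equals $-1/3$ at $z=0$. So $j$ is again unprotected. ∎

**Proof of Theorem 4.** Constants $C$ depend only on $m,M,L$. The conditional density of a coordinate $X_i$ given any set of other coordinates is a mixture of the densities $\kappa_i$. It therefore takes values in $[m,M]$ and is $L$-Lipschitz.

Equation (2.1) gives $|\langle e_s,h\rangle|\le2M\|b_h\|_\infty$. Hence, for the additive dictionary,
$$\sup_s\|e_s\|\le2MB_j. \tag{4.6}$$

*Part (i).* Let $\delta(s)=\Delta_k\Delta_l\kappa_j(s,\cdot)$, evaluated at the random points in the definition of $D_{j;kl}$. For fixed $s$, it equals $\Delta_k\Delta_le_s$ almost surely. Each of the four evaluation points has density at most $m^{-2}$ with respect to the law of $X_{-j}$. So (4.6) gives $E\int\delta^2ds\le CB_j^2$.

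The function $\delta$ is $4L$-Lipschitz, and it has a zero because its integral vanishes. Integrating from a maximum of $|\delta|$ towards that zero gives $\|\delta\|_\infty^3\le12L\int\delta^2ds$. By Lemma 2 and Jensen's inequality,
$$D_{j;kl}^2\le C\,E\|\delta\|_\infty^2\le CB_j^{4/3}.$$

*Part (ii).* Take $v=V$ and $v'=V'$ in Lemma 3, and put $\delta=d-\int d\,dt$. For fixed $s$, the function $d(s,t)$ differs from $e_s(t,V)-e_s(t,V')$ by a term free of $t$. Since $\tilde a_v\ge m$,
$$E\int\delta(s,t)^2dt\le4E\int e_s(t,V)^2dt\le\frac4m\|e_s\|^2\le CB_j^2.$$
The symmetric bound, with $B_k$, holds for $\tilde\delta=\tilde d-\int\tilde d\,ds$.

Let $\epsilon$ be the distance in $L^2(a_V\,ds\otimes\tilde a_V\,dt)$ from $w_{V,V'}$ to the additive functions. By (4.1), $w_{V,V'}$ differs from $\delta/a_{V'}-\tilde\delta/\tilde a_{V'}$ by an additive function. Hence
$$E\epsilon^2\le C(B_j+B_k)^2.$$

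The functions $R,\tilde R,u_V$ are bounded by $M/m$, so $\epsilon\le C$. Also, $R$ and $\tilde R$ are Lipschitz with constant $2ML/m^2$. Theorem 5(ii) therefore gives $\iint w_{V,V'}^2\,ds\,dt\le C\epsilon^{2/3}$. Jensen's inequality yields $D_{jk}^2\le C(B_j+B_k)^{2/3}$.

*Positivity.* Under Assumption A.2, $D_{j;kl}>0$ by (4.5). If $j\sim k$ and $D_{jk}=0$, then $w_{v,v'}=0$ for all $v,v'$ by continuity. The derivative argument in Step 4 of the proof of Theorem 2 gives $R=\tilde R=1$. Each of $X_j$ and $X_k$ is then independent of $X_{-jk}$. ∎

## Appendix A: Rigidity of Centred Kernels

Let $\mu,\tilde\mu$ be probability measures on $[0,1]$ with positive densities. Let $u$ be a continuous real function on $[0,1]^2$ with
$$\int u(s,t)\,\mu(ds)=0\ \text{ for all }t,\qquad\int u(s,t)\,\tilde\mu(dt)=0\ \text{ for all }s.$$
For continuous real functions $R,\tilde R$, put $w(s,t)=\{R(s)-\tilde R(t)\}u(s,t)$. In this appendix, norms are $L^2$ norms for $\mu$, $\tilde\mu$ or $\mu\otimes\tilde\mu$. Let $\epsilon$ be the distance from $w$ to the functions of the form $g(s)+\tilde g(t)$.

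**Theorem 5.**

(i) If $\epsilon=0$, then $w=0$.

(ii) If both densities are at least $m$, and $R,\tilde R$ are $\Lambda$-Lipschitz with $\Lambda>0$, then
$$\|w\|\le\epsilon+8\,\big(\Lambda^2\|u\|^2\epsilon/m\big)^{1/3}.$$

**Proof.**

*Step 1: An intertwining relation.* Write $L^2_0$ for the functions of mean zero. Let $U:L^2_0(\tilde\mu)\to L^2_0(\mu)$ be the integral operator with kernel $u$. On $L^2_0(\mu)$ define the bounded self-adjoint operator $A$ and the vector $\xi$ by
$$Ag=Rg-\int Rg\,d\mu,\qquad\xi=R-\int R\,d\mu.$$
Define $\tilde A$ and $\tilde\xi$ in the same way.

We have $\int w\,d\mu=U^*\xi$ and $\int w\,d\tilde\mu=-U\tilde\xi$, and $w$ has mean zero. Its component orthogonal to the additive functions is therefore
$$w(s,t)-(U^*\xi)(t)+(U\tilde\xi)(s).$$
This is also the kernel of $AU-U\tilde A$. Consequently,
$$\|AU-U\tilde A\|_{\rm op}\le\epsilon,\qquad\|w\|\le\epsilon+\|U^*\xi\|+\|U\tilde\xi\|. \tag{A.1}$$
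By symmetry, it suffices to bound $U^*\xi$.

*Step 2: Part (i).* Here $AU=U\tilde A$, so $A$ commutes with the compact operator $UU^*$. Each eigenspace of $UU^*$ with nonzero eigenvalue is finite dimensional and consists of continuous functions. It is invariant under $A$, so it has a basis of eigenvectors of $A$. Such an eigenvector $g$, with eigenvalue $\lambda$, satisfies
$$\{R(s)-\lambda\}\,g(s)=\langle\xi,g\rangle\quad\text{for all }s.$$
Since $g$ is continuous with mean zero, it vanishes somewhere. Hence $\langle\xi,g\rangle=0$. The closed span of these eigenvectors is $(\ker U^*)^\perp$, so $U^*\xi=0$. This proves (i).

For (ii) we may now assume that $\epsilon>0$ and $u\neq0$. We pass to complex scalars.

*Step 3: The spectral measure has a bounded density.* If $R$ is constant, then $\xi=0$ and there is nothing to bound. Otherwise, let $\sigma$ be the spectral measure of $A$ at $\xi$. Since $\langle Ag,g\rangle=\int R|g|^2d\mu$, it is supported in $J=[\min R,\max R]=R([0,1])$, an interval of length at most $\Lambda$.

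For $\zeta=\lambda+i\eta$ with $\eta>0$, put
$$F(\zeta)=\int\frac{d\mu}{R-\zeta},\qquad H(\zeta)=\int\frac{\sigma(dy)}{y-\zeta}.$$
On $\mathbb C\oplus L^2_0(\mu)$, multiplication by $R$ has the block form
$$\begin{pmatrix}\int R\,d\mu&\xi^*\\ \xi&A\end{pmatrix}.$$
The Schur complement formula gives $1/F=\int R\,d\mu-\zeta-H$. Hence $\operatorname{Im}H\le1/|F|\le1/\operatorname{Im}F$.

Let $\lambda\in J$ and $\eta\le\Lambda$. The function $R$ attains the value $\lambda$, so $\mu(|R-\lambda|\le\eta)\ge m\eta/\Lambda$. It follows that $\operatorname{Im}F\ge m/(2\Lambda)$, and
$$\frac{\sigma([\lambda-\eta,\lambda+\eta])}{2\eta}\le\operatorname{Im}H\le\frac{2\Lambda}m.$$
This covers every subinterval of $J$. So $\sigma$ has a Lebesgue density bounded by $2\Lambda/m$.

*Step 4: Part (ii).* We use the Plancherel argument of Rosenblum (1957) from scattering theory. For $g\in L^2_0(\mu)$, the spectral theorem gives a function $\varphi$ with
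$$\langle e^{-i\tau A}\xi,g\rangle=\int e^{-i\tau y}\varphi(y)\,\sigma(dy),\qquad\int|\varphi|^2d\sigma\le\|g\|^2.$$
By Step 3 and Plancherel's identity, the squared modulus of this expression has integral at most $(4\pi\Lambda/m)\|g\|^2$ over $\tau\in\mathbb R$. Sum this bound over $g=Uh_n$, where $(h_n)$ is an orthonormal basis of $L^2_0(\tilde\mu)$. We obtain
$$\int_{\mathbb R}\|U^*e^{-i\tau A}\xi\|^2d\tau\le2K^2,\qquad K^2:=\frac{2\pi\Lambda\|u\|^2}{m}.$$
For every $\theta>0$, some $\tau\in[-\theta,\theta]$ therefore satisfies $\|U^*e^{-i\tau A}\xi\|\le K\theta^{-1/2}$.

By (A.1), the derivative of $\tau\mapsto e^{i\tau\tilde A}U^*e^{-i\tau A}\xi$ has norm at most $\epsilon\|\xi\|\le\epsilon\Lambda$. Hence
$$\|U^*\xi\|\le K\theta^{-1/2}+\theta\epsilon\Lambda.$$
The choice $\theta=\{K/(\epsilon\Lambda)\}^{2/3}$ gives
$$\|U^*\xi\|\le2(K^2\epsilon\Lambda)^{1/3}\le4\,\big(\Lambda^2\|u\|^2\epsilon/m\big)^{1/3}.$$
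The same bound holds for $\|U\tilde\xi\|$, and (A.1) completes the proof. ∎
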